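# Largest-Gap Technique for Discrete Convex Submodular Flows

Claude

*Autonomous unpublished manuscript*

**Abstract:** Iwata and Shigeno showed that the submodular flow problem with an M-convex cost function can be solved in weakly polynomial time. The cost function is integer-valued, has a bounded effective domain, and is given by an evaluation oracle and one point of that domain. This paper proves their result directly from the exchange axiom, by means of a different algorithm. The algorithm sorts the vertex excesses and moves excess across the largest gap in the list. It is built from line searches and shortest paths, and needs neither submodular function minimization nor a submodular flow subroutine.

## 1 Introduction

The submodular flow problem with an M-convex cost is the algorithmic form of the duality theory of discrete convex analysis. The purpose of this paper is to give an elementary proof of its polynomial solvability.

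For a finite set $V$, we write $\chi_v$ and $\chi_X$ for the characteristic vectors of $v\in V$ and $X\subseteq V$, and we put $x(X)=\sum_{v\in X}x(v)$. A vector $\chi_u-\chi_v$ with $u\ne v$ is called an *exchange vector*. A function $g:\mathbf Z^V\to\mathbf Z\cup\{+\infty\}$ is *M-convex* if $\operatorname{dom}g=\{x\mid g(x)<+\infty\}$ is nonempty and the following axiom holds.

**(EXC)** If $x,y\in\operatorname{dom}g$ and $x(u)>y(u)$, then some $v$ with $x(v)<y(v)$ satisfies
$$g(x)+g(y)\ge g(x-\chi_u+\chi_v)+g(y+\chi_u-\chi_v).$$

A function $h$ is *M-concave* if $-h$ is M-convex. As in Iwata–Shigeno [7], all effective domains are assumed to be bounded. A function is given by an evaluation oracle and one point of its domain.

Put $g^\bullet(p)=\max_x\{\langle p,x\rangle-g(x)\}$ and $h^\circ(p)=\min_x\{\langle p,x\rangle-h(x)\}$. For an M-convex $g$ and an M-concave $h$ whose domains meet, Murota's Fenchel-type duality theorem [11] states that
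$$\max_{x\in\mathbf Z^V}\{h(x)-g(x)\}=\min_{p\in\mathbf Z^V}\{g^\bullet(p)-h^\circ(p)\}.\tag{1.1}$$

Murota [12] solved the associated flow problem in pseudopolynomial time. Iwata and Shigeno [7, Theorem 4.2] obtained a polynomial bound by scaling the conjugate function; see also [13, Chapter 10]. Their proof uses the conjugacy of M- and L-convex functions, a continuous relaxation, and a proximity lemma. It calls algorithms for M-convex minimization, L-convex minimization, and maximum submodular flow. The faster method of Iwata, Moriguchi, and Murota [6] scales capacities instead, and also calls a maximum submodular flow algorithm. One may alternatively minimize the dual objective directly, but this relies on submodular function minimization and leaves a submodular flow problem to be solved for the primal solution.

We prove polynomial solvability, under the assumptions stated above, without any of these tools. The algorithm of [7] is replaced rather than reanalyzed. The new algorithm returns an integer optimal flow and an integer optimal potential, and it also finds both optima in (1.1). Every property of M-convex functions that we need is derived below from (EXC), including unconstrained minimization. The only outside algorithm is a shortest path computation.

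The idea is as follows. We relax the boundary constraint and keep a minimizer of the Lagrangian. Raising the potential on a vertex set moves excess into that set monotonically. If the set consists of the vertices below the largest gap in the sorted excesses, a suitable raise shrinks the Euclidean norm of the excess geometrically. When all gaps are at most one, a few unit augmentations finish the computation.

The largest-gap rule comes from the matrix scaling algorithm of Linial, Samorodnitsky, and Wigderson [8], and our norm estimate follows Dadush and Ramachandran [3]. Related price updates are used for market equilibria [2, 4]. The monotonicity is a form of the gross substitutes property; see Fujishige–Yang [5]. The unit augmentation is the known successive shortest path step [9, 10]. Our contribution is to carry out the largest-gap step exactly on the integer lattice (Lemma 4.2), where it takes the place of scaling.

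## 2 The Discrete Convex Submodular Flow Problem

Consider a directed graph $(V,A)$ with $n$ vertices, in which an arc $a$ runs from $\partial^+a$ to $\partial^-a$. For $\varphi\in\mathbf Z^A$, let $\partial\varphi(v)$ be the flow leaving $v$ minus the flow entering $v$. The data are arc costs $\gamma\in\mathbf Z^A$, integer or infinite capacities $\underline c\le\overline c$, and an M-convex function $g$ with $x(V)=0$ on its domain. The problem is

$$\text{(DCSF)}\qquad\text{Minimize }\ g(\partial\varphi)+\langle\gamma,\varphi\rangle\quad\text{subject to }\ \underline c\le\varphi\le\overline c,\ \ \partial\varphi\in\operatorname{dom}g,\ \ \varphi\in\mathbf Z^A.$$

It is convenient to treat $g$ and the arcs as one function. Let $\pi$ map a set $E$ of size $m$ onto $V$. The *excess* of $w\in\mathbf Z^E$ is the vector $z_w\in\mathbf Z^V$ given by $z_w(v)=w(\pi^{-1}(v))$. For an M-convex function $F$ on $\mathbf Z^E$ with $w(E)=0$ on its domain, consider

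$$\text{(P)}\qquad\text{Minimize }\ F(w)\quad\text{subject to }\ z_w=0,\ \ w\in\operatorname{dom}F.$$

For $p\in\mathbf R^V$, put
$$F_p(w)=F(w)-\langle p,z_w\rangle,\qquad D(p)=\min F_p.$$
Since $F_p=F$ on feasible points, a feasible minimizer of $F_p$ is optimal for (P). We shall find such a point, with $p$ integral.

Suppose first that the capacities are finite. Let $E$ consist of $V$ and two elements $a^+,a^-$ for each arc $a$, with $\pi(v)=v$ and $\pi(a^\pm)=\partial^\pm a$. Encode a pair $(x,\varphi)$ with $\underline c\le\varphi\le\overline c$ by
$$w(v)=x(v),\qquad w(a^+)=-\varphi(a),\qquad w(a^-)=\varphi(a).$$
Set $F(w)=g(x)+\langle\gamma,\varphi\rangle$ on these vectors and $F(w)=+\infty$ elsewhere. This function is M-convex, because (EXC) holds separately on $V$ and on each pair $\{a^+,a^-\}$. As $z_w=x-\partial\varphi$, problem (P) is (DCSF).

With $\gamma_p(a)=\gamma(a)+p(\partial^+a)-p(\partial^-a)$, we have $F_p(w)=g(x)-\langle p,x\rangle+\langle\gamma_p,\varphi\rangle$. A feasible flow therefore minimizes $F_p$ exactly when it meets Murota's optimality conditions [12]:
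$$\gamma_p(a)<0\Rightarrow\varphi(a)=\overline c(a),\qquad \gamma_p(a)>0\Rightarrow\varphi(a)=\underline c(a),\qquad \partial\varphi\in\arg\min\,(g-\langle p,\cdot\rangle).\tag{2.1}$$
The same formula shows that (2.1) implies optimality when some capacities are infinite.

Infinite capacities are removed by a standard argument. Let the integer $L\ge1$ bound, in absolute value, the finite capacities and the coordinates of all points of $\operatorname{dom}g$. Put $M=(n+|A|)L+1$.

**Lemma 2.1** *If* (DCSF) *has an optimal flow, it has one with $\|\varphi\|_\infty<M$. The same holds for feasible flows.*

*Proof.* Call an arc large if $|\varphi(a)|>L$, and choose an optimal flow with the fewest large arcs. The flow on a large arc lies strictly between its capacities. An undirected cycle of large arcs thus admits a unit of flow in either direction, and so has cost zero. We could then send flow around it until one of its arcs ceases to be large, a contradiction. Hence the large arcs form a forest. Each is the only large arc in some cut, which gives $|\varphi(a)|\le nL+|A|L$. For the second statement, take $\gamma=0$. □

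Replacing the infinite capacities by $\pm M$ therefore preserves feasibility. Suppose that a feasible $\varphi$ and a potential $p$ satisfy (2.1) for the truncated instance. If they satisfy it for the original capacities, then $\varphi$ is optimal. Otherwise the original problem is unbounded. Indeed, an optimal flow supplied by Lemma 2.1 would also minimize $F_p$, and (2.1) would force it to take the value $\pm M$ on some arc.

It remains to solve (P) with $\operatorname{dom}F\subseteq[-M,M]^E$.

## 3 A Descent Algorithm

This section treats unconstrained minimization, whose polynomial solvability is due to Shioura [16]. We use a descent method because Section 4 needs its trajectory as well as its output. See Oki–Shioura [15] for a different long-step rule.

The two new points in (EXC) lie in the box spanned by the old ones, and they are minimizers if the old ones are. Hence M-convexity is preserved by restricting to a box that meets the domain, or to the set of minimizers. It is also preserved by adding an integer linear function, and by multiplying all finite values by a nonnegative integer.

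Let $f$ be M-convex, with $\operatorname{dom}f\subseteq[-M,M]^E$ and $x(E)=0$ on $\operatorname{dom}f$. Put $\ell=\lfloor\log_2 (2M)\rfloor+1$ and $N=(m\ell)^2$. For an exchange vector $d$ and $\psi(t)=f(x+td)$, (EXC) gives $\psi(s)+\psi(t)\ge\psi(s+1)+\psi(t-1)$ whenever $s<t$. Thus $\psi$ is convex and its domain is an interval. For $x\in\operatorname{dom}f$, doubling and bisection minimize $\psi$ with $\mathrm O(\ell)$ evaluations.

The algorithm DESCENT starts from a point $x\in\operatorname{dom}f$. It moves to a best point of the form $x+td$, where $d$ is an exchange vector and $t$ a positive integer, as long as this decreases $f$. Its analysis rests on a weak, elementary form of multiple exchange (compare [14]).

**Lemma 3.1** *For $x,y\in\operatorname{dom}f$, there is a list of at most $N$ exchange vectors $d_i$, with positive integers $t_i$, such that*
$$f(y)-f(x)\ge\sum_i\{f(x+t_id_i)-f(x)\}.$$

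*Proof.* Write $\Delta(b)=f(x+b)-f(x)$. Suppose that $\Delta(b)$ is finite and $b(e)\ne0$. Starting with the pair $x,\ x+b$, apply (EXC) $\lceil|b(e)|/2\rceil$ times in succession, always at the coordinate $e$. This is possible because each application changes the difference at $e$ by two. We obtain a pair $x+c,\ x+b-c$ with
$$\Delta(b)\ge\Delta(c)+\Delta(b-c).$$
Both $c$ and $b-c$ lie in the box spanned by $0$ and $b$. Moreover, $e$ is the only coordinate at which $c$ has the sign of $b(e)$, and $|(b-c)(e)|=\lfloor|b(e)|/2\rfloor$.

Begin with $b=y-x$, and keep splitting off such pieces $c$ at positive coordinates of the remainder. Each coordinate is used at most $\ell$ times. The final remainder has no positive coordinate and has sum zero, so it vanishes. This gives at most $m\ell$ pieces, each with one positive coordinate. Split each of them in the same way at its negative coordinates. The resulting pieces, at most $N$ in number, have one positive and one negative coordinate. They are therefore positive multiples of exchange vectors. □

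Part (a) below is Murota's local optimality criterion [11], and part (b) is the usual geometric improvement argument [1].

**Lemma 3.2** (a) *A point $x\in\operatorname{dom}f$ minimizes $f$ if $f(x+d)\ge f(x)$ for every exchange vector $d$.*

(b) *Started at $x$,* DESCENT *finds a minimizer in $\mathrm O(N\log(2+f(x)-\min f))$ steps, each using $\mathrm O(m^2\ell)$ evaluations.*

*Proof.* If $x$ is not a minimizer, Lemma 3.1 gives a step $td$ that decreases $f$ by at least $(f(x)-\min f)/N$. By convexity on lines, the step $d$ also decreases $f$, which proves (a). Each step of DESCENT thus multiplies the integer $f(x)-\min f$ by at most $1-1/N$, which proves (b). □

## 4 Closing the Largest Gap

Assume for now that we have a point $w^\circ\in\operatorname{dom}F$ such that (P) has a feasible point of value at most $F(w^\circ)$. We shall see that the algorithm itself supplies one. With $\Gamma=F(w^\circ)-D(0)$, we have
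$$D(p)\le D(0)+\Gamma\qquad(p\in\mathbf R^V).\tag{4.1}$$

Call $(w,p)$ *admissible* if $p\in\mathbf Z^V$, the point $w$ minimizes $F_p$, and $\|p\|_\infty\le D(p)-D(0)$. The last condition keeps the potentials at most $\Gamma$ in absolute value.

For $z\in\mathbf Z^V$, let $\delta(z)$ be the largest difference between consecutive entries in sorted order, with $\delta(z)=0$ if $n=1$. When $z(V)=0$, zero lies between the smallest and the largest entry, so
$$\|z\|_\infty\le n\,\delta(z).\tag{4.2}$$
A *transfer of $k$ units into $S\subseteq V$* is a vector $r\in\mathbf Z^V$ that is nonnegative on $S$, nonpositive on $V\setminus S$, and satisfies $r(S)=k=-r(V\setminus S)$.

**Algorithm** LARGEST GAP

**Step 0:** Find a minimizer $w$ of $F$ by DESCENT from $w^\circ$. Put $p\leftarrow0$ and $\Gamma\leftarrow F(w^\circ)-F(w)$.

**Step 1:** While $\delta(z_w)\ge2$, do the following.

- **(1-1)** Let $S$ be the set of vertices below a largest gap of $z_w$, and put $k\leftarrow\lfloor\delta(z_w)/2\rfloor$.
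- **(1-2)** Replace $(w,p)$ by an admissible pair $(w',p')$ such that $z_{w'}-z_w$ is a transfer of $k$ units into $S$.

**Step 2:** While $z_w\ne0$, replace $(w,p)$ by an admissible pair $(w',p')$ with $\|z_{w'}\|_1=\|z_w\|_1-2$. Then return $(w,p)$.

We first measure the progress made in Step 1, and then show how to perform the two replacements.

**Lemma 4.1** *Let $z=z_w$, and let $S$ and $k$ be as in* (1-1). *Then $z(S)+k\le0$, and every transfer $r$ of $k$ units into $S$ satisfies*
$$\|z+r\|_2^2\le\Bigl(1-\frac1{3n^3}\Bigr)\|z\|_2^2.$$

*Proof.* Put $\delta=\delta(z)$, and let $\theta$ be the midpoint of the gap. Then $z\le\theta-\delta/2$ on $S$ and $z\ge\theta+\delta/2$ outside $S$. If $\theta\le0$, we get $z(S)\le-\delta/2$. If $\theta>0$, we get $z(S)=-z(V\setminus S)\le-\delta/2$. This proves the first assertion.

The same bounds give $\langle z,r\rangle\le-k\delta$, while $\|r\|_2^2\le2k^2\le k\delta$. The squared norm therefore drops by at least $k\delta\ge\delta^2/3$. Finally, $\|z\|_2^2\le n^3\delta^2$ by (4.2). □

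Step (1-2) is a Lagrangian search for a minimizer with one prescribed partial sum. Earlier work on constraints of this kind is discussed in [15].

**Lemma 4.2** *Step* (1-2) *can be performed with $\mathrm O(\log(\Gamma+2))$ calls to* DESCENT.

*Proof.* Put $T=\pi^{-1}(S)$ and $\tau=w(T)+k$. Lemma 4.1 gives $\tau\le0$. Define
$$f_\lambda(y)=F_{p+\lambda\chi_S}(y)=F_p(y)-\lambda\,y(T),\qquad Q=\{y\in\mathbf Z^E\mid y\ge w\text{ on }T,\ y\le w\text{ on }E\setminus T\}.$$
Any $w'\in Q\cap\operatorname{dom}F$ with $w'(T)=\tau$ gives the required transfer.

We claim that $Q$ contains a minimizer of $f_\lambda$ for every real $\lambda\ge0$. Take a minimizer $y$ nearest to $w$ in the $\ell_1$-norm. If $y\notin Q$, then either $y(e)<w(e)$ for some $e\in T$, or $y(e')>w(e')$ for some $e'\notin T$. In each case (EXC) supplies the other index, so that $y(e)<w(e)$, $y(e')>w(e')$, and $d=\chi_e-\chi_{e'}$ satisfies
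$$d(T)\ge0,\qquad F_p(y+d)+F_p(w-d)\le F_p(y)+F_p(w).$$
Since $w$ minimizes $F_p$, it follows that $f_\lambda(y+d)\le f_\lambda(y)$. But $y+d$ is nearer to $w$, which proves the claim.

For an integer $j\ge0$, let $y_j$ be the output of DESCENT, started at $w$, for $2f_{j+1/2}$ restricted to $Q$. By the claim, $y_j$ minimizes $f_{j+1/2}$ globally. Adding an exchange vector to $y_j$ therefore changes each of $f_j$ and $f_{j+1}$ by at least $-1/2$, and hence by at least $0$. By Lemma 3.2(a), $y_j$ minimizes both $f_j$ and $f_{j+1}$. Put also $y_{-1}=w$, which minimizes $f_0$.

If $\lambda\ge0$ and a minimizer $y$ of $f_\lambda$ has $y(T)<\tau$, then $y(T)\le-1$, and so
$$D(p+\lambda\chi_S)=F_p(y)-\lambda\,y(T)\ge D(p)+\lambda.\tag{4.3}$$
As $D(p)\ge D(0)$, (4.1) then gives $\lambda\le\Gamma$. Consequently $y_\Gamma(T)\ge\tau$, whereas $y_{-1}(T)<\tau$. Bisection finds an integer $\lambda\in[0,\Gamma]$ with
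$$y_{\lambda-1}(T)<\tau\le y_\lambda(T).$$
Both points belong to $B=Q\cap\arg\min f_\lambda$. Since $\min f_\lambda$ is now known, one evaluation tests membership in $B$.

Run DESCENT from $y_{\lambda-1}$ on the M-convex function $-y(T)$ with domain $B$. It ends at a point with $y(T)\ge\tau$. Every step follows an exchange vector $d$ with $d(T)=1$, and the lattice points passed during the step lie in $B$. We can therefore stop at a point $w'\in B$ with $w'(T)=\tau$, shortening one step if necessary. Put $p'=p+\lambda\chi_S$. By (4.3) with $y=y_{\lambda-1}$, the pair $(w',p')$ is admissible. □

**Lemma 4.3** *One iteration of Step 2 can be performed with $\mathrm O(n)$ shortest path computations and $\mathrm O(nm^2)$ evaluations of $F$.*

*Proof.* Form a directed graph on $V$ as follows. Each exchange vector $d=\chi_e-\chi_{e'}$ with $w+d\in\operatorname{dom}F$ gives an arc from $\pi(e')$ to $\pi(e)$ of length $F_p(w+d)-F_p(w)\ge0$. Let $\rho(v)$ be the distance to $v$ from the set of vertices of positive excess, and put $R=\{v\mid\rho(v)<+\infty\}$.

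No arc leaves $R$. By Lemma 3.2(a), $w$ therefore minimizes the linear function $y\mapsto z_y(R)$ on $\operatorname{dom}F$. Feasibility of (P) gives $z_w(R)\le0$, so $R$ contains a vertex of negative excess. Choose such a vertex $t$ with the least distance $\mu=\rho(t)$, and let $s$ be the positive-excess vertex at which a shortest path to $t$ starts.

Put $q(v)=\min\{\rho(v),\mu\}$ and $p'=p+q$. The increase of $q$ along an arc is at most its length, with equality on the chosen path. By Lemma 3.2(a), $w$ belongs to $B=\arg\min F_{p'}$, and so does $w+d$ for each arc $d$ of that path. Since $q=0$ at positive excesses and $q=\mu$ at negative ones,
$$D(p')=D(p)-\langle q,z_w\rangle\ge D(p)+\mu.$$
Thus $(y,p')$ is admissible for every $y\in B$.

It remains to move one unit of excess from $s$ to $t$ within $B$. For $y\in B$, let $H(y)$ be the graph whose arcs are the exchange vectors $d$ with $y+d\in B$, oriented as above. Begin with $y=w$. In $H(y)$, take a path $s=v_0,v_1,\dots,v_j=t$ with the fewest arcs, and write its arcs as $d_i=\chi_{e_i}-\chi_{e_i'}$.

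For $i\ge2$ we have $d_1(e_i)=0$, because $v_i\notin\{v_0,v_1\}$. Applying (EXC) to $y+d_i$ and $y+d_1$ at $e_i$ shows that $B$ contains
$$y+d_1+d_i\qquad\text{or}\qquad y+d_1+\chi_{e_i}-\chi_{e_1}=y+\chi_{e_i}-\chi_{e_1'}.$$
The second point would give a shortcut from $v_0$ to $v_i$ in $H(y)$. Hence $d_2,\dots,d_j$ form a path in $H(y+d_1)$. Replace $y$ by $y+d_1$, which moves one unit of excess from $v_0$ to $v_1$, and repeat from $v_1$. The path gets shorter each time. After fewer than $n$ rounds we reach $w'\in B$ with $z_{w'}=z_w-\chi_s+\chi_t$. □

We can now count the operations. Initially $\|z_w\|_2\le mM$, so Lemma 4.1 bounds the number of iterations in Step 1 by $\mathrm O(n^3\log(2mM))$. At the end of that step, (4.2) gives $\|z_w\|_1\le n^2$. Step 2 thus has at most $n^2/2$ iterations, and it ends with a feasible minimizer of $F_p$.

Every call to DESCENT starts within $2mM(2\Gamma+1)$ of its minimum value. Put $\Lambda=\log_2(2mM(\Gamma+2))$. By Lemma 3.2, each call uses $\mathrm O(m^4\Lambda^4)$ evaluations, and the whole algorithm uses $\mathrm O(n^3m^4\Lambda^6)$. The number of arithmetic operations is likewise polynomial in $m$ and $\Lambda$. Since $\|p\|_\infty\le\Gamma$, all numbers have length polynomial in $\Lambda$ and the length of the values of $F$.

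To obtain $w^\circ$, first run the algorithm on the function that is zero on $\operatorname{dom}F$, starting from any point of that domain. In this run $\Gamma=0$, and every $\lambda$ and $\mu$ selected is zero. Feasibility is then needed in only two places, both of which can be tested: the inequality $y_\Gamma(T)\ge\tau$ in Lemma 4.2 and the existence of $t$ in Lemma 4.3. If a test fails, (P) is infeasible. Otherwise the run returns a feasible point, which serves as $w^\circ$. The bound $L$ need not be supplied either, since DESCENT minimizes each of $\pm x(v)$ on $\operatorname{dom}g$.

For (DCSF) we have $m=n+2|A|$ and $\Gamma\le2C+2|A|KM$, where $K=\|\gamma\|_\infty$ and $C=\max\{|g(x)|\mid x\in\operatorname{dom}g\}$. Together with Section 2, this proves the main result.

**Theorem 4.4** *Let $g$ be an integer-valued M-convex function with bounded effective domain, given by an evaluation oracle and one point of that domain. Then* (DCSF) *can be solved in time polynomial in $n$, $|A|$, and the binary lengths of $L$, $K$, and $C$. The algorithm detects infeasibility or unboundedness, or else returns an integer optimal flow and an integer potential satisfying* (2.1).

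In [7], the instance is normalized so that the boundary of the initial feasible flow minimizes $g$. If $w^\circ$ encodes such a flow, then $\Gamma\le2|A|KM$, and our bounds on oracle calls and arithmetic operations do not involve $C$.

**Corollary 4.5** *Let $g$ be M-convex and $h$ be M-concave, both integer-valued and given as in Theorem 4.4, with bounded domains that meet. Then* (1.1) *holds, and optimal solutions of both sides can be found in weakly polynomial time.*

*Proof.* Let $E$ consist of two copies of $V$, let $\pi$ identify the copies, and put $F(x,y)=g(x)-h(-y)$. This is an instance of (P) with excess $x+y$. The algorithm returns $(x,-x)$ and $p\in\mathbf Z^V$ such that $x$ attains the extrema defining both $g^\bullet(p)$ and $h^\circ(p)$. Hence $g^\bullet(p)-h^\circ(p)=h(x)-g(x)$. The inequality $\le$ in (1.1) is immediate from the definitions, so both $x$ and $p$ are optimal. □

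## 5 Conclusion

For integer-valued M-convex costs with bounded domains, weakly polynomial solvability of the submodular flow problem follows from the exchange axiom and a norm estimate for the largest gap. The necessity of the conditions (2.1) and the duality (1.1) come out as consequences of the algorithm. We have not optimized the running time and claim no improvement over [6, 7]. A natural question is whether a faster implementation of Lemma 4.2 would make the method competitive with capacity scaling.
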